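# A seven-state HMM topology that is NP-hard to decode for every choice of probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A hidden Markov model (HMM) annotates a sequence with the labels of the states that generate it. Brejová, Brown and Vinař proved that finding the most probable annotation is NP-hard for one HMM with 34 states and specially chosen probabilities. We improve their result by removing the choice of probabilities. We give a topology with seven states, two labels and four symbols such that the problem is NP-hard for *every* HMM with this topology. Here a topology specifies only which transition and emission probabilities are non-zero. Unless P = NP, no topology with at most four states has this property. We also show that every NP search problem is polynomial-time equivalent to decoding some HMM with two symbols, two labels and no zero probabilities. Consequently, if P ≠ NP, it is undecidable whether a given HMM can be decoded in polynomial time.

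*Keywords:* Hidden Markov models; NP-hardness; Sequence annotation; Model topology; Undecidability

## 1. Introduction

We study how the complexity of the most probable annotation problem depends on the numerical parameters of a hidden Markov model. We present a small topology on which the problem is hard whatever the parameters are, give a lower bound on the size of such topologies, and show that the complexity of individual models cannot be classified by an algorithm unless P = NP.

An HMM for biological sequences is usually built in two stages. The designer first chooses a topology that reflects the structure of the features to be found. The probabilities are then estimated from data, and they change whenever the model is retrained. The model is finally used to *decode* new sequences, that is, to find their most probable annotations.

Lyngsø and Pedersen [10] showed that decoding is NP-hard when the HMM is part of the input. Brejová, Brown and Vinař [3] strengthened this to a fixed HMM with 34 states. Their proof counts state paths, and the probabilities are set so that all relevant paths are equally likely. It therefore concerns a single point in the space of parameters, and training is unlikely to produce that point. One could still hope that every topology is easy for typical parameters, or at least for some parameters.

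Our main theorem rules this out. We construct a topology with seven states, two labels and the four-letter DNA alphabet for which exact decoding is NP-hard under every assignment of non-zero probabilities to its transitions and emissions (Theorem 6). The reduction does not need to know the probabilities. It produces sequences on which the conditional distribution of annotations is the same for all of them. With a binary alphabet, 21 states suffice. In contrast, every topology with at most four states admits probabilities for which decoding takes polynomial time (Theorem 10).

Brejová et al. also left open the problem of deciding whether a particular HMM is easy or hard to decode. We show that every NP search problem is polynomial-time equivalent to decoding some HMM in which all probabilities are positive (Theorem 11). The number of states depends on the problem. If P ≠ NP, it follows that the question of Brejová et al. is undecidable, and that the decision version of decoding has intermediate complexity for some HMMs.

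## 2. Background and related work

An HMM has a finite set of states, one of which is the start state. State $v$ has a label $\lambda(v)$, emits symbol $s$ with probability $e_v(s)$, and moves to state $w$ with probability $a(v,w)$. We use no silent states. A path $\pi_1\dots\pi_n$ that begins in the start state generates $x=x_1\dots x_n$ with probability

$$e_{\pi_1}(x_1)\prod_{i=2}^n a(\pi_{i-1},\pi_i)\,e_{\pi_i}(x_i).$$

For a sequence of labels $L$, let $\Pr(x,L)$ be the sum of these probabilities over all paths labeled $L$. *Decoding* a fixed HMM is the task of finding, for a given $x$, an annotation $L$ that maximizes $\Pr(x,L)$. For an HMM with rational probabilities, the *threshold problem* asks whether this maximum reaches a given rational number. It is in NP, because the forward algorithm evaluates $\Pr(x,L)$. Hardness and equivalence refer to polynomial-time Turing reductions.

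**Definition 1** *(Topology).* The *topology* of an HMM consists of its states, labels, alphabet and start state, the set of transitions with non-zero probability, and, for each state, the set of symbols that it emits with non-zero probability. The topology is *complete* if no probability is zero.

The closest earlier result is the fixed HMM of Brejová et al. [3]. As they do, we first prove hardness of a combinatorial problem and then embed that problem in an HMM. Hardness with the model in the input was shown in [10], and for related models by Casacuberta and de la Higuera [4] and by Sun [14]. Nánási, Vinař and Brejová [11] gave a fixed eight-state HMM that is hard under a different criterion, the most probable footprint. Like [3], they add a state in order to make all relevant paths equally likely. In all these proofs, the reduction chooses the numerical parameters.

Our combinatorial problem uses two known ideas. One is the encoding of exact cover as a subset product by means of primes (see [7, problem SP14]). The other is to test a subset product with a concave quadratic function, as de Campos [6] did for MAP inference in Bayesian networks. The new ingredient is a family of input blocks in which the unknown probabilities cancel. De Campos also gives an approximation scheme for networks of bounded treewidth and bounded domains. A fixed HMM unrolled along a sequence is such a network, so the maximum *probability* can be approximated, and we claim no hardness for that task.

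Section 5 borrows from the theory of probabilistic automata. Strings are compared through matrix products following Paterson [12], Claus [5], and Blondel and Canterini [2]. Signed matrices are made stochastic by a variant of the method of Turakainen [16]. Rote [13] gives the history of these techniques and recent refinements. Those works concern the existence of an accepted word, whereas we need to control the optimal annotation of every input.

## 3. Finding the most probable annotation is NP-hard for all probabilities

We first define a simple nondeterministic machine with four registers and show that it is NP-hard to maximize its output. We then give a topology that simulates the machine. The input sequence will spell the program, and the annotation will make the nondeterministic choices.

### *3.1. Register programs and the* BEST-RUN *problem*

**Definition 2** *(Register programs).* A *register program* acts on a vector $(r_1,r_2,r_3,r_4)$, initially $(1,0,0,0)$. It is a list of instructions of the following kinds:

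- $\mathrm{ADD}_i$, for $i\in\{1,2,3\}$, adds $r_i$ to $r_{i+1}$.
- $\mathrm{CLEAR}_i$, for $i\in\{1,2,3\}$, sets $r_i$ to zero.
- $\mathrm{SHIFT}$ replaces the vector by $(r_2,r_3,r_4,0)$.
- $\mathrm{CHOOSE}$ replaces the vector either by $(r_1,0,r_3,0)$ or by $(0,r_2,0,r_4)$.

A *run* $\sigma$ selects one alternative at each CHOOSE. We consider only programs in which every run ends with $r_2=r_3=r_4=0$. The final content of $r_1$ is the *value* $\mathrm{val}(\sigma)$.

**Definition 3** *(BEST-RUN problem).* Given a register program, find a run of maximum value.

**Theorem 4.** BEST-RUN *is NP-hard.*

**Proof.** We reduce from exact cover by 3-sets, which is NP-complete [7]. An instance consists of three-element subsets $S_1,\dots,S_m$ of $\{1,\dots,k\}$. It asks for a set $J$ of indices such that the sets $S_j$ with $j\in J$ partition $\{1,\dots,k\}$.

Let $p_1<\dots<p_k$ be the $k$ smallest primes greater than $6m$. By Chebyshev's bound, they are at most polynomial in $m+k$. Define

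$$t_i=\frac{p_i}{p_i-1},\qquad \tau=\prod_{i=1}^k t_i,\qquad \alpha_j=\prod_{i\in S_j}t_i,\qquad P_J=\prod_{j\in J}\alpha_j .$$

We claim that $P_J=\tau$ exactly when $J$ is an exact cover. If element $i$ is covered $n_i$ times, then $P_J/\tau=\prod_i t_i^{n_i-1}$, which is $1$ for an exact cover. Otherwise, take the largest $i$ with $n_i\ne1$. The prime $p_i$ divides neither $p_i-1$ nor the numerator or denominator of an earlier $t_h$. Its exponent in $P_J/\tau$ is therefore $n_i-1\neq0$.

Next, let $\delta_j=(m+j)/(m+j-1)$ for $1\le j\le m$. The product of these numbers is $2$. Moreover $\delta_j/\alpha_j\ge1$, because

$$\frac1{\alpha_j}\ \ge\ 1-\frac{3}{6m}\ \ge\ 1-\frac1{m+j}\ =\ \frac1{\delta_j}.$$

Between its components, our program holds a vector $(x,y,0,0)$. For $\beta\ge1$, let

$$F_\beta(x,y)=\bigl(\beta x,\ y+(\beta-1)x\bigr).$$

This map multiplies $x$ by $\beta$ and preserves $x-y$. Lemma 5 below supplies two components. The component $\mathrm{FIXED}(\beta)$ applies $F_\beta$. The component $\mathrm{OPTION}(\beta)$ either applies $F_\beta$ or multiplies both $x$ and $y$ by $\beta^2$. Each also multiplies the vector by a positive integer that does not depend on the run.

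The program consists of $\mathrm{FIXED}(t_i)$ for every $i$, then $\mathrm{FIXED}(\delta_j/\alpha_j)$ for every $j$, then $\mathrm{OPTION}(\alpha_j)$ for every $j$, and a final SHIFT. All these ratios have polynomially bounded numerators and denominators, so the program has polynomial length.

A run is described by the set $J$ of indices at which it takes the second alternative. Initially $x=x-y=1$. Before the final SHIFT, apart from a common factor $N>0$ independent of $J$, we have

$$x=\tau\cdot\prod_{j=1}^m\frac{\delta_j}{\alpha_j}\cdot\prod_{j\notin J}\alpha_j\cdot\prod_{j\in J}\alpha_j^2=2\tau P_J,\qquad x-y=P_J^2 .$$

The final SHIFT moves $y$ to the first register, so

$$\mathrm{val}(J)=N\bigl(\tau^2-(P_J-\tau)^2\bigr). \tag{1}$$

If an exact cover exists, the runs of maximum value are precisely the exact covers. □

**Lemma 5.** *Let $\beta=p/q$ with integers $p\ge q\ge1$. There are instruction lists $\mathrm{FIXED}(\beta)$ and $\mathrm{OPTION}(\beta)$ of length $O(p^2)$ that map $(x,y,0,0)$ to $(x',y',0,0)$ as follows. The first contains no* CHOOSE *and gives $(x',y')=qF_\beta(x,y)$. The second contains one* CHOOSE*, whose alternatives give $q^2F_\beta(x,y)$ and $q^2\beta^2(x,y)$.*

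**Proof.** We write repetitions of an instruction as powers. Let $\mathrm{MULT}(k_1,k_2,k_3)$ be the list

$$\mathrm{ADD}_3^{k_3},\ \mathrm{CLEAR}_3,\ \mathrm{ADD}_2^{k_2},\ \mathrm{CLEAR}_2,\ \mathrm{ADD}_1^{k_1}.$$

It maps $(x,y,z,0)$ to $(x,k_1x,k_2y,k_3z)$. Appending SHIFT gives a list $\mathrm{SCALE}(k_1,k_2,k_3)$ with result $(k_1x,k_2y,k_3z,0)$.

For $\mathrm{FIXED}(\beta)$ we take $\mathrm{SCALE}(1,q,1)$, $\mathrm{ADD}_1^{p-q}$, $\mathrm{SCALE}(p,1,1)$. The result is $(px,\ qy+(p-q)x,\ 0,0)$.

The following table defines $\mathrm{OPTION}(\beta)$, where $Y=q^2y+q(p-q)x$.

| Instructions | Registers afterwards |
|---|---|
| $\mathrm{ADD}_2,\ \mathrm{SCALE}(1,q^2,p^2)$ | $(x,\ q^2y,\ p^2y,\ 0)$ |
| $\mathrm{ADD}_1^{q(p-q)}$ | $(x,\ Y,\ p^2y,\ 0)$ |
| $\mathrm{MULT}(p^2,1,1)$ | $(x,\ p^2x,\ Y,\ p^2y)$ |
| $\mathrm{CHOOSE}$ | $(x,0,Y,0)$ or $(0,p^2x,0,p^2y)$ |
| $\mathrm{ADD}_1^{pq},\ \mathrm{ADD}_3,\ \mathrm{CLEAR}_3$ | $(x,pqx,0,Y)$ or $(0,p^2x,0,p^2y)$ |
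| $\mathrm{ADD}_2,\ \mathrm{SHIFT}^2$ | $(pqx,Y,0,0)$ or $(p^2x,p^2y,0,0)$ |

The last row is the required result. □

### *3.2. Constructing a small topology that is always NP-hard to decode*

Our topology $\mathcal T$ is shown in Table 1. Its labels are white ($\circ$) and black ($\bullet$), and its start state is $w_1$.

**Table 1.** The topology $\mathcal T$.

| State | Label | Position | Successors | Emitted symbols |
|---|---|---|---|---|
| $w_1$ | $\circ$ | 1 | $w_4,\ u$ | A, C, G |
| $w_2$ | $\circ$ | 2 | $w_1,\ b_1$ | A, C, G, T |
| $w_3$ | $\circ$ | 3 | $w_2$ | A, C, G |
| $w_4$ | $\circ$ | 4 | $w_3,\ b_3$ | A, T |
| $u$ | $\circ$ | 4 | $u,\ w_3$ | C |
| $b_1$ | $\bullet$ | 1 | $w_4$ | T |
| $b_3$ | $\bullet$ | 3 | $w_2$ | T |

The column of positions is only an aid to the analysis. Every transition, except the self-loop at $u$, decreases the position by one modulo 4. At each position, at most one state can emit a given symbol. A path that avoids the self-loop is thus determined by its first state and the sequence.

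The states $w_1,\dots,w_4$ will store the four registers. Since paths circulate through all positions, we can time the symbols so that different paths collect the same probabilities in different orders.

**Theorem 6** *(Main theorem).* *Decoding is NP-hard for every HMM with topology $\mathcal T$.*

*More precisely, every register program can be translated in polynomial time to a sequence $x$, with its runs $\sigma$ encoded by distinct annotations $L_\sigma$, so that the following holds. For every HMM with topology $\mathcal T$ there is a number $K>0$ such that*

$$\Pr(x,L_\sigma)=K\cdot\mathrm{val}(\sigma)\quad\text{for all runs }\sigma, \tag{2}$$

*and all other annotations of $x$ have probability zero.*

**Proof.** Fix arbitrary probabilities for $\mathcal T$. We build $x$ from a single A followed by *blocks*, which are strings ending in A. At the end of a block, the HMM is in one of $w_1,\dots,w_4$.

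Given an annotation of a prefix of $x$ that ends with a block, let $f_i$ be the total probability of the paths that generate this prefix, have this annotation, and end in $w_i$. We call the row vector $f=(f_1,\dots,f_4)$ the *forward vector*. An annotated block multiplies $f$ by a $4\times4$ matrix. Its entry $(i,j)$ is the probability of continuing from $w_i$ through the block, with the given labels, to $w_j$. A block without T can only be annotated white, so it has just one matrix.

Lemma 7 below provides blocks with the following matrices. Here $\kappa_1,\kappa_2,\kappa_3$ and $c$ are positive numbers that depend on the HMM, and $E_{12}$ has a one in entry $(1,2)$ and zeros elsewhere.

- The block $B_{\rm add}$ has matrix $\kappa_1(I+cE_{12})$.
- The block $B_{\rm clear}$ has matrix $\kappa_2\,\mathrm{diag}(0,1,1,1)$.
- The block $B_{\rm choose}$ has two possible annotations, with matrices $\kappa_3\,\mathrm{diag}(1,0,1,0)$ and $\kappa_3\,\mathrm{diag}(0,1,0,1)$.

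We also use the one-symbol block A. It maps $f$ to $(\rho_1f_2,\ \rho_2f_3,\ \rho_3f_4,\ \rho_4f_1)$ for some positive $\rho_1,\dots,\rho_4$.

The constant $c$ disappears if each register is measured in a suitable unit. Put

$$\rho=c\rho_1,\qquad g_1=1,\qquad g_{i+1}=\frac{\rho g_i}{\rho_i}\quad(i=1,2,3),\qquad \omega=\frac{\rho_4}{\rho g_4}.$$

Write the forward vector as $K(g_1r_1,\dots,g_4r_4)$. Since $g_2=c$, the block $B_{\rm add}$ adds $r_1$ to $r_2$ and multiplies $K$ by $\kappa_1$. The block $B_{\rm clear}$ sets $r_1$ to zero and multiplies $K$ by $\kappa_2$. The block $B_{\rm choose}$ performs CHOOSE and multiplies $K$ by $\kappa_3$ under either annotation. Finally, A multiplies $K$ by $\rho$ and acts on the registers by

$$(r_1,r_2,r_3,r_4)\mapsto(r_2,r_3,r_4,\omega r_1).$$

We translate the instructions as follows:

$$\mathrm{ADD}_i\mapsto \mathtt A^{i-1}B_{\rm add}\,\mathtt A^{5-i},\qquad \mathrm{CLEAR}_i\mapsto \mathtt A^{i-1}B_{\rm clear}\,\mathtt A^{5-i},$$

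$$\mathrm{SHIFT}\mapsto B_{\rm clear}\,\mathtt A,\qquad \mathrm{CHOOSE}\mapsto B_{\rm choose}.$$

Consider the first two translations. As $i\le3$, the prefix $\mathtt A^{i-1}$ brings $r_i$ and $r_{i+1}$ to the first two places without multiplying either by $\omega$. The middle block then performs the desired operation. After the remaining rotations, every register is back in its place and has been multiplied by $\omega$ exactly once. We absorb this factor into $K$. In the translation of SHIFT, the factor $\omega$ multiplies only a zero.

After the initial A, the forward vector is $e_{w_1}(\mathtt A)\cdot(1,0,0,0)$, which represents the initial registers. Let $L_\sigma$ annotate each $B_{\rm choose}$ according to $\sigma$ and be white elsewhere. No other annotation has a path. By induction over the instructions, the forward vector of $L_\sigma$ represents the registers of run $\sigma$, with a factor $K$ independent of $\sigma$. At the end it equals $(K\cdot\mathrm{val}(\sigma),0,0,0)$, which proves (2).

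The programs in Theorem 4 have a run of positive value, namely $J=\emptyset$. For them, a most probable annotation therefore encodes a run of maximum value. □

**Lemma 7.** *For every HMM with topology $\mathcal T$, the blocks*

$$B_{\rm add}=\mathtt{CCA}^4\mathtt{CA}^4\mathtt{CA}^4,\qquad B_{\rm clear}=\bigl(\mathtt{GA}^6\,B_{\rm add}\,\mathtt{GA}^3\bigr)^3,\qquad B_{\rm choose}=\mathtt T^4\mathtt A^4$$

*have matrices of the form stated in the proof of Theorem 6.*

**Proof.** The block $B_{\rm add}$ has length 16, with C at times $1,2,7,12$. These times are distinct modulo 4. From each $w_i$ there is exactly one path that avoids the self-loop. It makes four laps and returns to $w_i$.

At each of the four positions, this path emits C once and A three times. In particular, it passes position 4 once through $u$ and three times through $w_4$. The multisets of its emissions and transitions are thus independent of $i$, and the four paths have a common probability $\kappa_1>0$.

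The self-loop requires two consecutive symbols C, so it can be used only between times 1 and 2. There is exactly one such path. It starts from $w_1$, is in $u$ at time 2, and ends 14 steps later in $w_2$. This gives the matrix $\kappa_1(I+cE_{12})$ with $c>0$.

Now consider the block $\mathtt{GA}^6B_{\rm add}\mathtt{GA}^3$, and call its matrix $X$. No state at position 4 emits G, so no path from $w_1$ can generate this block. The prefix $\mathtt{GA}^6$ takes $w_2,w_3,w_4$ to $w_3,w_4,w_1$, respectively. The block $B_{\rm add}$ preserves these states, and also lets a path move from $w_1$ to $w_2$. The suffix $\mathtt{GA}^3$ discontinues the path that stayed in $w_1$ and returns the others to their states.

The non-zero entries of $X$ are therefore exactly $X_{23}$, $X_{34}$ and $X_{42}$. They form a cycle, and so

$$X^3=X_{23}X_{34}X_{42}\cdot\mathrm{diag}(0,1,1,1).$$

Finally, $B_{\rm choose}$ has exactly the following paths:

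$$\begin{aligned}
\text{from } w_1:&\quad w_4\,b_3\,w_2\,b_1\ \ w_4\,w_3\,w_2\,w_1, &\qquad \text{from } w_2:&\quad b_1\,w_4\,b_3\,w_2\ \ w_1\,w_4\,w_3\,w_2,\\
\text{from } w_3:&\quad w_2\,b_1\,w_4\,b_3\ \ w_2\,w_1\,w_4\,w_3, &\qquad \text{from } w_4:&\quad b_3\,w_2\,b_1\,w_4\ \ w_3\,w_2\,w_1\,w_4.
\end{aligned}$$

Each path uses every transition not incident to $u$ exactly once. It emits T once from each of $b_1,w_2,b_3,w_4$, and A once from each $w_i$. The four paths thus have the same probability $\kappa_3$. Those from $w_1$ and $w_3$ have annotation $\circ\bullet\circ\bullet\circ\circ\circ\,\circ$, and those from $w_2$ and $w_4$ have annotation $\bullet\circ\bullet\circ\circ\circ\circ\,\circ$. □

### *3.3. Consequences of the reduction*

By (2), the conditional distribution of annotations given $x$ does not depend on the probabilities. Decoding therefore stays NP-hard if $\Pr(x,L)$ is averaged over any prior distribution on the HMMs with topology $\mathcal T$.

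For every rational HMM with topology $\mathcal T$, the threshold problem is NP-complete. Indeed, by (1) and (2), an exact cover exists if and only if some annotation has probability at least $\Pr(x,L_\emptyset)\cdot\tau^2/(2\tau-1)$. The forward algorithm computes this threshold.

Getting close to the optimal annotation is hard as well.

**Corollary 8.** *Fix any HMM with topology $\mathcal T$ and any $0<\varepsilon<1$. Given a sequence of length $n$, it is NP-hard to find an annotation that differs from some most probable annotation in fewer than $n^{1-\varepsilon}$ positions.*

**Proof.** Take a program from Theorem 4, and let $\ell$ be the length of its sequence. Concatenate $R=\ell^{\lceil1/\varepsilon\rceil}$ copies of the program. By linearity, the value of a run is the product of its values in the copies, so an optimal run is optimal in every copy. The new sequence has length $n\le R\ell$, and hence $n^{1-\varepsilon}\le R$. An annotation with fewer than $R$ errors is correct on at least one copy. We check each copy for an exact cover. □

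**Corollary 9.** *There is a topology with 21 states, two labels and two symbols such that decoding is NP-hard for every HMM with this topology.*

**Proof.** Encode A, C, G, T by $010$, $001$, $000$, $110$. Assign patterns to the states of $\mathcal T$ as follows:

$$w_1,w_3:\ 0{*}{*},\qquad w_2:\ {*}{*}{*},\qquad w_4:\ {*}1{*},\qquad u:\ {*}{*}1,\qquad b_1,b_3:\ 1{*}{*}.$$

A state emits a symbol exactly when the code of that symbol matches its pattern. Replace every state by a chain of three states with the same label, in which the $i$th state emits the bits allowed by the $i$th character of the pattern. The original transitions lead from the end of one chain to the beginning of another. We start at the beginning of the chain for $w_1$.

On encoded sequences, any HMM with this topology behaves like $\mathcal T$ with some positive weights on its transitions and emissions. The emission weights of a state need not sum to one, but the proof of Theorem 6 uses only their positivity. □

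## 4. Computing the most probable annotation with four states

We next show that the seven states in Theorem 6 cannot be reduced to four, unless P = NP. Our algorithm keeps only the extreme points among the forward vectors, a pruning rule familiar from partially observable decision processes [15].

**Theorem 10.** *Every topology with at most four states is the topology of some HMM with algebraic probabilities that can be decoded in polynomial time.*

**Proof.** Suppose first that at most one label has several states, and take any rational probabilities. Every other label identifies its state, so the probability of an annotation factorizes at each position carrying such a label. Between consecutive positions of this kind, and before the first and after the last, the annotation is forced. Dynamic programming over these positions takes polynomial time, as in the extended Viterbi algorithm of [3].

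It remains to consider two labels with two states each. Forward vectors now lie in the plane. Reading a symbol $s$ while moving from label $\lambda$ to label $\mu$ multiplies the forward vector by the matrix $M(\lambda,\mu,s)$ with entries $a(v,w)e_w(s)$.

For each prefix length $t$ and each last label, consider the convex hull of zero and all attainable forward vectors. Its non-zero extreme points are images of extreme points for length $t-1$. The final probability is a linear function of the forward vector, so it is maximized at an extreme point. All coordinates lie in a fixed real number field and have representations of polynomial length. It therefore suffices to choose the probabilities so that there are polynomially many extreme points.

Group the annotations by the last step that uses a singular matrix, together with the two labels at that step. One more group contains the annotations with no such step. There are $O(t)$ groups.

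Immediately after the singular step, the vectors of a group are non-negative multiples of one vector, and only the largest multiple $y$ can contribute an extreme point. For the additional group, let $y$ be the initial vector. We are left with vectors $yM_1\cdots M_l$ in which all $M_i$ are invertible. These contribute polynomially many extreme points under either of the following conditions.

(a) *One of the two $2\times2$ blocks of transition probabilities between different labels is singular.* Then a sequence of invertible steps changes the label at most once, which leaves $O(t)$ vectors per group.

(b) *There are non-zero column vectors $h_\circ,h_\bullet$ such that $M(\lambda,\mu,s)h_\mu$ is a multiple of $h_\lambda$ whenever $M(\lambda,\mu,s)$ is invertible.* Multiplying $yM_1\cdots M_l$ by the vector $h$ of the last label then gives a fixed number times a product of $l$ numbers from a fixed finite set. There are polynomially many such products. The vectors thus lie on polynomially many lines, and a line contains at most two extreme points.

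If the transition graph is not strongly connected, take any rational probabilities, and let $U$ be a non-empty proper set of states that no transition leaves. Suppose that (a) fails. Invertibility of both blocks forces $U$ to have equally many states of each label, hence exactly one of each. Then (b) holds, with $h_\lambda$ the unit vector of the state of label $\lambda$ outside $U$.

If the graph is strongly connected, let $k_w$ be the number of symbols that $w$ may emit. For each transition $v\to w$, let $W(v,w)$ be the reciprocal of the number of successors of $v$ with label $\lambda(w)$. Put $W(v,w)=0$ for other pairs.

The matrix with entries $W(v,w)k_w$ is irreducible. By the Perron–Frobenius theorem, it has a positive eigenvalue $\rho$ and a positive right eigenvector $g$, which we may take to be algebraic. Let each state emit its allowed symbols uniformly, and set

$$a(v,w)=\frac{W(v,w)\,k_w\,g_w}{\rho\, g_v}.$$

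This is an HMM with the given topology. If $M(\lambda,\mu,s)$ is invertible, then both states of label $\mu$ emit $s$, and each state $v$ of label $\lambda$ has a successor of label $\mu$. Hence

$$\sum_{w:\ \lambda(w)=\mu}a(v,w)e_w(s)\cdot\frac1{g_w}=\frac1\rho\cdot\frac1{g_v},$$

and (b) holds for the vectors with entries $1/g_v$. □

## 5. Classifying individual HMMs

On $\mathcal T$, the probabilities have no effect on hardness. Complete topologies are at the other extreme. Uniform probabilities make them trivial to decode, while other probabilities can express any problem in NP.

A *verifier* $V$ is an algorithm on pairs of binary strings $(z,y)$, given together with a polynomial time bound and a polynomial specifying $|y|$ in terms of $|z|$. Its *search problem* is to find, for a given $z$, a witness $y$ that $V$ accepts, or to report that there is none. Its *language* is the set of strings $z$ that have a witness.

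**Theorem 11.** *From any verifier $V$, one can compute a rational HMM $H_V$ with two symbols, two labels and a complete topology such that:*

1. *decoding $H_V$ is polynomial-time equivalent to the search problem of $V$;*
2. *the threshold problem of $H_V$ is polynomial-time equivalent to the language of $V$.*

We first assign scores to annotations so that accepting computations score highest. We then turn the scores into probabilities.

### *5.1. Scoring computations*

We regard an annotated binary sequence as a string over $\Gamma=\{0,1\}\times\{\circ,\bullet\}$. A function $F$ on such strings is *recognizable* if

$$F(\gamma_1\dots\gamma_n)=\xi\,N(\gamma_1)\cdots N(\gamma_n)\,\eta$$

for some rational vectors $\xi,\eta$ and rational matrices $N(\gamma)$. Indicator functions of regular languages are recognizable, as are the functions $K^n$ for rational $K$. Recognizable functions are closed under linear combinations and pointwise products. All these constructions are effective [1].

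If a deterministic finite transducer writes digits from $\{1,\dots,b-1\}$, then the base-$b$ value of its output is also recognizable. To see this, use two coordinates for each transducer state. They hold $(1,\text{value})$ for the current state and zeros for the others, and writing a string changes them linearly. Since the digit zero is not used, different outputs have different values.

For $z=z_1\dots z_k$ and $p\ge0$, let

$$\langle z,p\rangle=1z_1\,1z_2\dots1z_k\,0\,0^p\,1.$$

These strings form a prefix-free regular language $Z$. We call the part $0^p$ the *work area*.

**Lemma 12.** *From $V$ one can compute a recognizable function $s$ and a polynomially bounded function $p(k)$, computable in time polynomial in $k$, with the following properties for every $x=\langle z,p\rangle$.*

*If $z$ has a witness and $p=p(|z|)$, then $\max_L s(x,L)=2$. In this case, a maximizing annotation can be computed from any witness in polynomial time, and conversely. Otherwise the maximum is $1$, and only the all-white annotation attains it.*

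**Proof.** Take a nondeterministic Turing machine with one semi-infinite tape that guesses $y$ and runs $V$. By the standard clocked simulation that sweeps the whole used tape, we may assume that all computations on inputs of length $k$ halt after the same number of steps. This number is positive, polynomially bounded and computable in polynomial time. We write a configuration after $i$ steps using exactly $k+1+i$ cells, and denote the initial configuration by $C_0(z)$.

A *move* is a two-track string. Its upper track is a configuration $C$, and its lower track is a successor $C'$ of $C$, extended by one blank cell. Moves form a regular language. A *transcript* is a non-empty list of moves $(C_1,C'_1),\dots,(C_t,C'_t)$, each terminated by $\#$. We require that the last move be marked at its beginning and that $C'_t$ be accepting. We encode the letters of transcripts by label strings of a common length, none of them all white.

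An annotation of $\langle z,p\rangle$ is *well formed* if it spells a transcript on the work area and is white elsewhere. This is a regular condition. On well-formed annotated sequences, two deterministic finite transducers can write the strings

$$C_1\#C_2\#\dots C_t\#\qquad\text{and}\qquad C_0(z)\#C'_1\#\dots C'_{t-1}\#.$$

The strings are equal exactly when the transcript is an accepting computation on $z$. Let $g$ and $h$ be their values in a large enough base, with the transducers extended arbitrarily to other inputs. Using brackets for indicator functions, put

$$s=[\text{all white}]+[\text{well formed}]\cdot\bigl(2-2(g-h)^2\bigr).$$

This function is recognizable. It equals $2$ on accepting computations on $z$, equals $1$ on the all-white annotation, and is at most $0$ on all other annotations. All accepting computations on inputs of length $k$ have encodings of the same length, which we take as $p(k)$. □

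### *5.2. Constructing an HMM with no zero probabilities*

Let $\mathrm{sgn}(\circ)=1$ and $\mathrm{sgn}(\bullet)=-1$.

**Lemma 13.** *From a non-zero recognizable function $F$, one can compute a rational $\varepsilon>0$ and a rational HMM with a complete topology and a white start state $v_0$, with the following property. For $x=x_0x_1\dots x_n$, $L=\circ\,\lambda_1\dots\lambda_n$ and $\gamma_i=(x_i,\lambda_i)$,*

$$\Pr(x,L)=e_{v_0}(x_0)\,4^{-n}\Bigl(1+\sum_{j=1}^n\varepsilon^j\,\mathrm{sgn}(\lambda_j)\,F(\gamma_1\dots\gamma_{j-1})\Bigr). \tag{3}$$

**Proof.** Let $\xi,N,\eta$ represent $F$ in dimension $d-1$. For $\gamma=(b,\lambda)$, define the $d\times d$ matrix

$$U(\gamma)=\begin{pmatrix}1&0\\ \varepsilon\,\mathrm{sgn}(\lambda)\,\eta&\varepsilon N(\gamma)\end{pmatrix}.$$

Let $\mathbf e$ be the first unit column vector and $\mathbf 1$ the all-ones column vector. By induction on $n$, the expression in parentheses in (3) equals $(1,\xi)U(\gamma_1)\cdots U(\gamma_n)\mathbf e$. Because the signs cancel, we also have $\sum_\gamma U(\gamma)\mathbf e=4\mathbf e$.

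Choose an invertible rational matrix $S$ whose first row is $(1/d,\dots,1/d)$ and whose other rows form a basis of the vectors with sum zero. Since $\xi\ne0$, the basis can be chosen so that $(1,\xi)S=\mathbf e^{\mathsf T}$. Note that $S\mathbf 1=\mathbf e$. Put

$$Q(\gamma)=\tfrac14S^{-1}U(\gamma)S,\qquad B(b,\lambda)=2Q(b,\lambda)-Q(1-b,\lambda).$$

As $\varepsilon\to0$, the matrix $Q(\gamma)$ tends to $\frac14S^{-1}\mathbf e\,\mathbf e^{\mathsf T}S$, all of whose entries equal $1/(4d)$. The same is then true of $B(\gamma)$. We halve $\varepsilon$ until all four matrices $B(\gamma)$ are positive. Moreover,

$$\sum_\gamma B(\gamma)\mathbf 1=\sum_\gamma Q(\gamma)\mathbf 1=S^{-1}\mathbf e=\mathbf 1.$$

The states of the HMM are the triples $(i,b,\lambda)$ with $1\le i\le d$ and $(b,\lambda)\in\Gamma$. Such a state has label $\lambda$. It emits $b$ with probability $2/3$ and $1-b$ with probability $1/3$. It moves to $(i',b',\lambda')$ with probability $B(b',\lambda')_{i,i'}$. The start state is $(1,0,\circ)$.

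Summing over the hidden bit at position $j$ gives the matrix

$$\tfrac23B(x_j,\lambda_j)+\tfrac13B(1-x_j,\lambda_j)=Q(\gamma_j).$$

Thus $\Pr(x,L)=e_{v_0}(x_0)\,\mathbf e^{\mathsf T}Q(\gamma_1)\cdots Q(\gamma_n)\mathbf 1$, which is (3). □

**Proof of Theorem 11.** Take $s$ from Lemma 12. From the norms of its matrices and vectors, compute an integer $K$ with $|s|\le K^n$ on all strings of length $n\ge1$. Let $H_V$ be the HMM of Lemma 13 for the non-negative recognizable function

$$F(x,L)=[x\in Z]\cdot\bigl(K^{|x|}+s(x,L)\bigr).$$

Consider any input $x_0\dots x_n$. As $Z$ is prefix-free, at most one $j\le n$ satisfies $x_1\dots x_{j-1}\in Z$. If there is none, all annotations that start with white are equally probable. Otherwise $x_1\dots x_{j-1}=\langle z,p\rangle$, and only the $j$th term of the sum in (3) can be non-zero. An annotation that starts with white is then optimal exactly when $\lambda_j=\circ$ and $\lambda_1\dots\lambda_{j-1}$ maximizes $s$.

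By Lemma 12, one call to the search problem for $z$ suffices to construct such an annotation. Conversely, decoding the sequence $0\,\langle z,p(|z|)\rangle\,0$ solves the search problem for $z$.

The maximum probability is given by (3) with $s=1$ or $s=2$. Both candidate values can be computed in polynomial time. The larger one is attained exactly when $p=p(|z|)$ and $z$ has a witness. This proves the second equivalence. □

### *5.3. The classification problem*

**Corollary 14.** *Assume* P ≠ NP*, and consider rational HMMs with two symbols, two labels and a complete topology.*

1. *For one of them, the threshold problem is neither in* P *nor NP-hard.*
2. *Neither the set of those that can be decoded in polynomial time, nor the set of those that are NP-hard to decode, is recursively enumerable. In particular, both sets are undecidable.*

**Proof.** Ladner [9] proved that if P ≠ NP, then some language in NP is neither in P nor NP-hard under Turing reductions. Applying Theorem 11 to its verifier gives the first claim.

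For the second, let $M$ be a Turing machine. The verifier $V^+$ accepts a formula $\varphi$ and an assignment if the assignment satisfies $\varphi$ and $M$ halts on the empty tape within $|\varphi|$ steps. The verifier $V^-$ requires instead that $M$ not halt within $|\varphi|$ steps.

If $M$ never halts, the language of $V^+$ is empty and that of $V^-$ is SAT. If $M$ halts, the language of $V^+$ differs from SAT on finitely many inputs, and that of $V^-$ is finite. Since P ≠ NP, no HMM is both decodable in polynomial time and NP-hard to decode.

By Theorem 11, $H_{V^+}$ can therefore be decoded in polynomial time exactly when $M$ never halts. Likewise, $H_{V^-}$ is NP-hard to decode exactly when $M$ never halts. The set of non-halting machines is not recursively enumerable. □

Thus, unless P = NP, no effective list of sufficient conditions, such as the critical edge conditions of [3], can cover all HMMs that are decodable in polynomial time.

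## 6. Conclusion

We have shown that hardness of the most probable annotation problem can be a property of the topology alone. For our seven-state topology, no choice of non-zero probabilities makes exact decoding tractable in the worst case, unless P = NP. For such models, an algorithm like Viterbi's [8] that is both fast and exact on all inputs can be obtained only by changing the topology. On complete topologies, the probabilities can encode any NP search problem.

We leave three questions open. First, if P ≠ NP, the smallest topology that is hard for all probabilities has five, six or seven states, and we do not know which. Second, Corollary 14 concerns individual HMMs. Can one decide whether a *topology* is hard for all probabilities? Finally, Theorem 6 uses zero probabilities, while Theorem 11 uses carefully chosen positive ones. Is there an open set of parameters on a complete topology throughout which decoding is NP-hard?
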